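# A Short Proof of the Error Bound for Symplecticity-Preserving Prediction by Generalized Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, a short proof is given of the convergence theorem of Herkert, Ehring and Haasdonk for their symplectic kernel predictor. It rests on an exact identity: up to a shift of its position, every prediction is the endpoint of a true trajectory with shifted initial momentum. The two shifts are the two blocks of the scaled gradient residual, which is bounded by applying the Cauchy–Schwarz inequality to the greedy updates. The theorem follows under its original hypotheses and with its original constant. For $C^2$ Hamiltonians and translation-invariant kernels, the step-size restriction, the convexity assumption and the solvability assumption can all be dropped. The accompanying existence theorem for the generating function is obtained by differentiating the classical action once.

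## 1 Introduction

Systems without dissipation, from planetary orbits to molecular vibrations, are commonly described by Hamilton's equations. For a state $x=(q,p)\in\mathbb R^{2n}$ and a Hamiltonian $\mathcal H$, these read

$$
\dot x=J_{2n}\nabla\mathcal H(x),\qquad J_{2n}:=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}. \tag{1}
$$

We fix a macro time step $\Delta T>0$ and write $\Phi:=\Phi^{\Delta T}$ for the flow over one such step. A useful example is the harmonic oscillator $\mathcal H=\frac12(q^2+p^2)$, for which $\Phi$ is a rotation.

Herkert, Ehring and Haasdonk [1] approximate $\Phi$ by one symplectic Euler step for a learned function $s\in C^1(\Omega)$, where $\Omega\subset\mathbb R^{2n}$ is open. We call $y=(Q,P)$ a *prediction from $x_0=(q_0,p_0)$ with $s$* if $(q_0,P)\in\Omega$ and $y=x_0+\Delta T J_{2n}\nabla s(q_0,P)$. Equivalently,

$$
(p_0-P,\;Q-q_0)=\Delta T\,\nabla s(q_0,P). \tag{2}
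$$

In [1], $s$ is a greedy Hermite–Birkhoff (HB) kernel interpolant of a generating function of $\Phi$. The main convergence result, [1, Theorem 2], bounds $\|y-\Phi(x_0)\|_2$ in terms of the number of greedy steps. Its proof has two parts: a bound for the gradient residual, and a passage from the residual to the prediction error.

The first part goes back to Wenzel, Santin and Haasdonk [3, Lemma 6 and Theorem 8]; see [4, 5] for general functionals and explicit Sobolev rates. There, as in the appendix of [1], the selected representers are orthogonalized into a Newton basis. The coefficients of the target are identified as quotients of residuals and power function values, and these quotients are averaged. For the second part, [1] compares the solutions of two implicit equations through an averaged Jacobian and a Neumann series. The sequel [2, Proposition 2] shortens this to a contraction estimate, which together with [3] gives the simplest earlier proof known to us. Both versions depend on a step-size restriction.

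Comparisons of symplectic maps through their generating functions also occur elsewhere. Variational error analysis [6, 7] uses discrete Legendre transforms to obtain orders of accuracy as the step size tends to zero, and Chen and Tao [8] prove long-time bounds for integrable systems. Our Lemma 1 is close in spirit to [6, 7], but is an exact identity at a fixed step size. It is a mixed forward–backward error statement in the sense of [9, Section 1.5].

The contributions of this note are the following:

1. We prove the residual bound without a Newton basis, a coefficient formula or a separate case for vanishing power function values.
2. We replace the comparison of two implicit equations by a subtraction at a single point. The only further input is a Lipschitz constant of the exact flow, which need not be small.
3. We recover [1, Theorem 2] in full and, for the usual kernels, extend it to every step size at which a generating function exists.

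Three ingredients are not new. The averaging step in Theorem 1 is that of [3]. The short check that the hypotheses of [1] supply a Lipschitz constant uses the same device as [2], applied to the exact flow. With this check included, the second part is about as long as in [2], so its gain lies in the hypotheses that become unnecessary. Finally, the action formula in Section 3 is classical; see [10, Theorem 1].

Section 2 contains the complete proof of the convergence theorem. Section 3 treats the existence theorem [1, Theorem 3], Section 4 works out the oscillator, and Section 5 concludes.

## 2 Background on Greedy Kernel Interpolation

Let $\Omega\subset\mathbb R^d$ be open, and let $k\in C^2(\Omega\times\Omega)$ be a positive definite kernel. Its reproducing kernel Hilbert space $H_k(\Omega)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We use one standard fact [11, Section 4.3]: $H_k(\Omega)\subset C^1(\Omega)$, and

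$$
\partial_\ell f(\xi)=\big\langle f,\partial^{(2)}_\ell k(\cdot,\xi)\big\rangle
\qquad\text{for } f\in H_k(\Omega),\ \xi\in\Omega,\ 1\le\ell\le d, \tag{3}
$$

where $\partial^{(2)}_\ell$ acts on the second argument.

For a target $u\in H_k(\Omega)$, the $f$-greedy algorithm starts from $V_0:=\{0\}$. Given $V_i$, let $\Pi_i$ be the orthogonal projector onto it, and put $s_i:=\Pi_iu$ and $e_i:=u-s_i$. The algorithm selects

$$
(\xi_{i+1},\ell_{i+1})\in\operatorname*{argmax}_{\xi\in\Omega,\ 1\le\ell\le d}|\partial_\ell e_i(\xi)| \tag{4}
$$

and sets $v_{i+1}:=\partial^{(2)}_{\ell_{i+1}}k(\cdot,\xi_{i+1})$ and $V_{i+1}:=V_i+\operatorname{span}\{v_{i+1}\}$. As in [1], the maxima are assumed to be attained. The value of the power function at the selected pair is

$$
\mathcal P_i:=\|(I-\Pi_i)v_{i+1}\|.
$$

We write $\|\nabla f\|_{L^\infty(\Omega)}:=\sup_{\xi\in\Omega}\|\nabla f(\xi)\|_2$. For $m\ge1$, let $i_m$ minimize $\|\nabla e_i\|_{L^\infty(\Omega)}$ over $m+1\le i\le 2m$.

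### 2.1 Convergence rates for the residual and the predictor

We start with the residual bound, which is [1, Theorem 1] in ambient dimension $d$.

**Theorem 1 (Gradient residual bound).** *For every $m\ge1$,*

$$
\|\nabla e_{i_m}\|_{L^\infty(\Omega)}\le R_m:=\sqrt d\;m^{-1/2}\,\|e_{m+1}\|\Big[\prod_{i=m+1}^{2m}\mathcal P_i\Big]^{1/m}.
$$

*Proof.* The update $w_i:=s_{i+1}-s_i=e_i-e_{i+1}$ lies in $V_{i+1}$ and is orthogonal to $V_i$. Since $e_{i+1}\perp V_{i+1}$,

$$
\langle e_i,v_{i+1}\rangle=\langle w_i,(I-\Pi_i)v_{i+1}\rangle,
\qquad \|w_i\|^2=\|e_i\|^2-\|e_{i+1}\|^2 .
$$

By (3), (4) and the Cauchy–Schwarz inequality, the first identity gives

$$
\|\nabla e_{i_m}\|_{L^\infty(\Omega)}\le\|\nabla e_i\|_{L^\infty(\Omega)}\le\sqrt d\,\|w_i\|\,\mathcal P_i
\qquad(m+1\le i\le 2m).
$$

Take the geometric mean over these $i$. The claim follows because, by the AM–GM inequality and the second identity,

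$$
\Big[\prod_{i=m+1}^{2m}\|w_i\|^2\Big]^{1/m}\le\frac1m\sum_{i=m+1}^{2m}\|w_i\|^2\le\frac{\|e_{m+1}\|^2}{m}. \qquad\square
$$

From now on, $d=2n$. Let $I_1(q,p):=(q,0)$ and $I_2(q,p):=(0,p)$. Wherever $\Phi(x)$ is defined, we introduce the mixed point and the flow increment,

$$
\Psi(x):=I_1x+I_2\Phi(x),\qquad G(x):=\Phi(x)-x .
$$

The target and its domain are specified as in [1, Definition 1].

**Definition 1 (Type II generating function).** Let $\Phi$ be defined on $D\subset\mathbb R^{2n}$, and let $\Omega:=\Psi(D)$ be open. We call $S^{\Delta T}\in C^1(\Omega)$ a *type II generating function* of $\Phi$ if

$$
G(x)=\Delta T\,J_{2n}\nabla S^{\Delta T}(\Psi(x))\qquad\text{for all }x\in D. \tag{5}
$$

The idea is to compare a prediction with the true trajectory that has the same mixed point. Both gradients are then evaluated at the same argument.

**Lemma 1 (Backward error identity).** *Let $S^{\Delta T}$ be a type II generating function, and let $y=(Q,P)$ be a prediction from $x_0=(q_0,p_0)$ with $s\in C^1(\Omega)$. Define $a,b\in\mathbb R^n$ by $(a,b):=\Delta T\,\nabla(S^{\Delta T}-s)(q_0,P)$. Then*

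$$
\tilde x:=(q_0,\,p_0+a)\in D\qquad\text{and}\qquad\Phi(\tilde x)=(Q+b,\,P).
$$

*Proof.* Since $(q_0,P)\in\Omega=\Psi(D)$, some $(q_0,\tilde p)\in D$ is mapped by $\Phi$ to a point $(\tilde Q,P)$. By (5),

$$
(\tilde p-P,\;\tilde Q-q_0)=\Delta T\,\nabla S^{\Delta T}(q_0,P).
$$

Subtracting (2) gives $(\tilde p-p_0,\tilde Q-Q)=(a,b)$. $\square$

In the rest of this section, the greedy algorithm is applied to a type II generating function $u=S^{\Delta T}\in H_k(\Omega)$.

**Theorem 2 (Prediction error).** *Let $\Phi$ be defined on a set $K$, and suppose that, for some $L\ge0$,*

$$
\|G(\tilde x)-G(x_0)\|_2\le L\,\|\tilde x-x_0\|_2
\qquad\text{for all }x_0\in K,\ \tilde x\in D\text{ with }I_1\tilde x=I_1x_0. \tag{6}
$$

*Then, for all $m\ge1$ and $x_0\in K$, every prediction $y$ from $x_0$ with $s_{i_m}$ satisfies*

$$
\|y-\Phi(x_0)\|_2\le(1+L)\,\Delta T\,R_m. \tag{7}
$$

*Proof.* Lemma 1 gives

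$$
y-\Phi(x_0)=G(\tilde x)-G(x_0)+(-b,a),\qquad \tilde x-x_0=(0,a). \tag{8}
$$

Hence the error is at most $(1+L)\|(a,b)\|_2$, and $\|(a,b)\|_2\le\Delta T R_m$ by Theorem 1. $\square$

The hypotheses of [1] are one way of ensuring (6).

**Corollary 1 (The convergence theorem [1, Theorem 2]).** *Let $\Omega$ be convex, let $S^{\Delta T}\in C^2(\Omega)$, and let $K\subset\mathbb R^{2n}$ be compact. Assume:*

*(i) For all $x_0\in K$ and all sufficiently large $m$, the predictions from $x_0$ with $S^{\Delta T}$ and with $s_{i_m}$ exist and are unique. The first equals $\Phi(x_0)$, and the second is denoted by $x_{\Delta T,i_m}(x_0)$.*

*(ii) There is a constant $L_S$ with $\Delta T L_S<1$ such that $\|\nabla^2S^{\Delta T}(I_1x_0+I_2y)\,I_2\|_2\le L_S$ whenever $x_0\in K$ and $I_1x_0+I_2y\in\Omega$.*

*Then, for all $m$ as in (i),*

$$
\sup_{x_0\in K}\|x_{\Delta T,i_m}(x_0)-\Phi(x_0)\|_2
\le\frac{\Delta T\sqrt{2n}}{1-\Delta T L_S}\;m^{-1/2}\,\|e_{m+1}\|\Big[\prod_{i=m+1}^{2m}\mathcal P_i\Big]^{1/m}.
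$$

*Proof.* Take $x_0,\tilde x$ as in (6). Relation (5) holds at $\tilde x$ and, by (i), at $x_0$. The segment from $\Psi(x_0)$ to $\Psi(\tilde x)$ lies in $\Omega$, and its endpoints differ by $I_2(\Phi(\tilde x)-\Phi(x_0))$. With $\theta:=\Delta T L_S$, the mean value inequality gives

$$
\|G(\tilde x)-G(x_0)\|_2\le\theta\,\|\Phi(\tilde x)-\Phi(x_0)\|_2
\le\theta\,\|\tilde x-x_0\|_2+\theta\,\|G(\tilde x)-G(x_0)\|_2 .
$$

Thus Theorem 2 applies with $L=\theta/(1-\theta)$, that is, with $1+L=1/(1-\theta)$. $\square$

This completes the proof of the convergence theorem, with the constant obtained in [1].

### 2.2 Removing the step-size restriction

For a $C^2$ Hamiltonian, a local version of (6) is automatic. We use the standard theorem on dependence on initial values [12, Chapter V, Theorem 3.1]: the flow of a $C^1$ vector field is $C^1$ in $(t,x)$ on its open domain, and its derivatives with respect to $x$ commute with $d/dt$.

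**Theorem 3 (Arbitrary macro time steps).** *Let $\mathcal H$ be of class $C^2$, let $K$ be a compact subset of the interior of $D$, and assume that*

$$
\kappa:=\sup_{\xi\in\Omega,\ 1\le\ell\le2n}\|\partial^{(2)}_\ell k(\cdot,\xi)\|<\infty .
$$

*Choose $\rho>0$ such that the closed $\rho$-neighborhood $K_\rho$ of $K$ lies in the interior of $D$, and put $L:=\max_{K_\rho}\|G'\|_2$. Then, for all $m\ge1$ with $m\ge2n\,(\kappa\,\Delta T\,\|S^{\Delta T}\|/\rho)^2$ and all $x_0\in K$, a prediction from $x_0$ with $s_{i_m}$ exists, and every such prediction satisfies (7).*

*Proof.* From $\mathcal P_i\le\kappa$ and $\|e_{m+1}\|\le\|S^{\Delta T}\|$ we get $\Delta T R_m\le\rho$. The segment from $x_0$ to the point $\tilde x$ of Lemma 1 therefore lies in $K_\rho$, and (8) yields (7).

For existence, consider the map

$$
a\mapsto\Delta T\,(\nabla_qe_{i_m})\big(\Psi(q_0,p_0+a)\big).
$$

By Theorem 1, it sends the closed ball of radius $\rho$ in $\mathbb R^n$ continuously into itself. By Brouwer's theorem, it has a fixed point $a$. Put $(q_0,P):=\Psi(q_0,p_0+a)$. Then (5) gives $p_0+a-P=\Delta T\,\nabla_qS^{\Delta T}(q_0,P)$. Subtracting the fixed-point equation leaves the first block of (2) for $s=s_{i_m}$. The second block defines $Q$. $\square$

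**Remark 1.** For a translation-invariant kernel $k(\xi,\xi')=\phi(\xi-\xi')$, identity (3) gives $\kappa^2=\max_\ell(-\partial_\ell^2\phi(0))<\infty$. This covers every kernel used in the experiments of [1]. Theorem 3 does not assert that the prediction is unique.

In summary, the prediction error is controlled by the gradient residual and a Lipschitz constant of the exact flow. The condition $\Delta T L_S<1$ serves only to estimate that constant.

## 3 On the Existence of the Generating Function

So far, a function satisfying (5) was assumed to be given. Its existence is the subject of [1, Theorem 3]. The proof there derives symmetry relations from the blocks of the symplectic Jacobian and then integrates along two segments. These segments need not remain in a general simply connected domain, but the textbook argument by closed forms covers that case; compare [13, Section VI.5].

Alternatively, the function can be written down. Formula (9) below is the type II action of [10, Theorem 1] after an integration by parts. In this form, the variation of the integrand is a total time derivative. Neither symplecticity nor simple connectedness is used, so the statement contains [1, Theorem 3].

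**Theorem 4 (Explicit generating function).** *Let $\mathcal H$ be of class $C^2$, and let $U$ be an open set of initial values whose solutions $x(t)=(q(t),p(t))$ exist on $[0,\Delta T]$. Suppose that $\Psi:U\to W$ is a $C^1$ diffeomorphism onto an open set. Define $\mathbf p,\mathbf Q\in C^1(W,\mathbb R^n)$ by*

$$
\Psi^{-1}(q,P)=(q,\mathbf p(q,P)),\qquad \Phi(\Psi^{-1}(q,P))=(\mathbf Q(q,P),P),
$$

*and set*

$$
\sigma(x_0):=q_0^\top p_0+\int_0^{\Delta T}\big(\mathcal H(x(t))+q(t)^\top\dot p(t)\big)\,dt,
\qquad S:=\sigma\circ\Psi^{-1}. \tag{9}
$$

*Then $S\in C^2(W)$ and $\nabla S=(\mathbf p,\mathbf Q)$. If $W$ is connected, this gradient determines $S$ up to an additive constant. Moreover, $S^{\Delta T}(q,P):=(S(q,P)-q^\top P)/\Delta T$ satisfies (5) for all $x\in U$.*

*Proof.* The integrand equals $(\mathcal H-q^\top\nabla_q\mathcal H)(x(t))$. It is $C^1$ in $(t,x_0)$, so we may differentiate under the integral. Let $\delta$ be the derivative with respect to any coordinate of $x_0$. By (1), $\delta\mathcal H=\dot q^\top\delta p-\dot p^\top\delta q$, and hence

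$$
\delta\big(\mathcal H+q^\top\dot p\big)=\dot q^\top\delta p+q^\top\delta\dot p=\frac{d}{dt}\big(q^\top\delta p\big).
$$

With $(Q,P)=\Phi(x_0)$, integration gives

$$
\delta\sigma=\delta(q_0^\top p_0)+Q^\top\delta P-q_0^\top\delta p_0=p_0^\top\delta q_0+Q^\top\delta P .
$$

Since $\Psi(x_0)=(q_0,P)$ has an invertible Jacobian, the chain rule yields $\nabla S=(\mathbf p,\mathbf Q)$. This also gives the regularity and uniqueness claims. Finally, $\Delta T\,\nabla S^{\Delta T}(q_0,P)=(p_0-P,\,Q-q_0)$, which is (5). $\square$

As in [1], membership of $S^{\Delta T}$ in $H_k(W)$ is a separate assumption.

## 4 A Worked Example

We return to the harmonic oscillator. For $\cos\Delta T\ne0$, the map $\Psi$ is a linear isomorphism, and (9) gives

$$
\Delta T\,S^{\Delta T}(q,P)=\tfrac12\tan(\Delta T)\,(q^2+P^2)+(\sec\Delta T-1)\,qP .
$$

The smallest Hessian bound $L_S$ in Corollary 1 therefore satisfies

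$$
(\Delta T L_S)^2=(\sec\Delta T-1)^2+\tan^2\Delta T .
$$

Thus $\Delta T L_S<1$ holds exactly when $\cos\Delta T>\sqrt3-1$. This first fails at $\Delta T\approx0.75$, which is less than one eighth of a period.

In contrast, $\Phi$ is an isometry for every $\Delta T$. Whenever $\cos\Delta T\neq0$, Lemma 1 shows that every prediction with any $s\in C^1(\Omega)$ satisfies

$$
\|y-\Phi(x_0)\|_2\le|a|+|b|\le\sqrt2\,\Delta T\,\|\nabla(S^{\Delta T}-s)\|_{L^\infty(\Omega)} .
$$

## 5 Conclusion and Outlook

The convergence theorem of [1] follows from two elementary observations. Each maximal greedy residual is at most the norm of the next update times a power function value. Each prediction shares its mixed point with a true trajectory, and the scaled residual there is exactly the mismatch in initial momentum and final position. The second observation involves no smallness condition, so it also applies to the large steps for which the predictor was designed.

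Lemma 1 uses nothing about how $s$ was obtained. It therefore holds for neural generating functions [8] and, at each fixed parameter, for the surrogates of [2]. A natural next step is to find conditions for uniqueness of the prediction at large steps, for instance through bounds on second derivatives of the greedy residual.

## References

Statement numbers in [1, 2, 3, 10] refer to the arXiv versions.

[1] R. Herkert, T. Ehring, B. Haasdonk. Symplecticity-preserving prediction of Hamiltonian dynamics by generalized kernel interpolation. arXiv:2601.18364, 2026.

[2] R. Herkert, T. Ehring, B. Haasdonk. Symplecticity-preserving prediction of parameter-dependent Hamiltonian dynamics by generalized kernel interpolation. arXiv:2606.18937, 2026.

[3] T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: Convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constructive Approximation* 57:45–74, 2023. arXiv:2105.07411.

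[4] T. Wenzel, D. Winkle, G. Santin, B. Haasdonk. Adaptive meshfree approximation for linear elliptic partial differential equations with PDE-greedy kernel methods. *BIT Numerical Mathematics* 65:11, 2025.

[5] B. Haasdonk, G. Santin, T. Wenzel, D. Winkle. Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels. arXiv:2601.20407, 2026.

[6] J. E. Marsden, M. West. Discrete mechanics and variational integrators. *Acta Numerica* 10:357–514, 2001.

[7] J. M. Schmitt, M. Leok. Properties of Hamiltonian variational integrators. arXiv:1609.02309, 2016.

[8] R. Chen, M. Tao. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. arXiv:2103.05632, 2021.

[9] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.

[10] M. Leok, J. Zhang. Discrete Hamiltonian variational integrators. *IMA Journal of Numerical Analysis* 31:1497–1532, 2011. arXiv:1001.1408.

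[11] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[12] P. Hartman. *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[13] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*, 2nd ed. Springer, 2006.
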